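\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Maximization Problem over Partially Ordered Idempotent Semifields: Existence of Closed-Form Solutions and Application Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\lk}{\mathop\mathrm{lk}\nolimits}

\begin{document}

\maketitle

\begin{abstract}
We consider the tropical problem of maximizing $\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$, whose known complete solution requires a linearly ordered semifield. Without this requirement the supremum keeps its form but need not be attained, and we characterize the semifields in which it always is. Over the semifield of tropical rational functions of $d\geq1$ parameters, attainment means that one formula in $\max$, $+$ and $-$ gives an optimal vector for all values of the parameters. We prove that, for problems with $n$ unknowns, the existence of such a formula is decidable if and only if $d=1$, or $n\leq2$, or $d=2$ and $n\leq4$. As an application, no algorithm can tell whether a project of four activities, with time lags that depend on three parameters, has a closed-form schedule that maximizes the deviation of completion times. Numerical examples are given.
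\\

\textbf{Key-Words:} idempotent semifield, tropical rational function, optimization problem, closed-form solution, decidability, project scheduling.
\\

\textbf{MSC (2020):} 15A80, 90C24, 90C31, 03D35, 06F20, 90B35
\end{abstract}

\section{Introduction}

A distinctive feature of tropical optimization is that many problems can be solved by formulas. The span seminorm, which is the largest deviation between the components of a vector \cite{CG}, provides a good example. Its minimization and maximization on the image of a max-plus matrix were examined by Butkovi\v{c} and Tam \cite{BT}. Krivulin embedded both problems in the optimization of $\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$ over an idempotent semifield. He solved the minimization problem in \cite{Kmin} and the maximization problem in \cite{Kmax}, and later described all solutions of both by means of sparsified matrices \cite{Ksparse}.

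The two solutions differ in one respect. A minimizer is given by the formula $(\bm{q}^{-}\bm{B})^{-}$. The maximum value $\bm{q}^{-}\bm{B}\bm{A}^{-}\bm{p}$ is also a formula, but the maximizers in \cite{Kmax,Ksparse} depend on two indices selected by $\arg\max$, and the selection needs a linear order. We ask what happens without it. The question arises whenever the data depend on parameters, since tropical rational functions form a semifield that is only partially ordered. A maximizer over this semifield is a single formula that is optimal for all parameter values. We know of no earlier study of this question.

The closest results come from other areas. The first-order theory of free abelian lattice-ordered groups, which consist of piecewise linear functions, is undecidable from three generators on \cite{GMP}; see \cite{Mundici} for related problems. Extension of continuous maps is undecidable by reduction from the word problem, a fact applied to distributed tasks in \cite{GK}, and also by reduction from Diophantine equations \cite{CKMVW}. These results involve arbitrary sentences or sufficiently rich target spaces, whereas we have one equation of a prescribed form in a few unknowns.

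In this paper, we characterize the semifields over which the maximum always exists. We then determine, for every number of parameters and every number of unknowns, whether the existence of a closed-form maximizer is decidable. The ideas of encoding words by loops and integers by degrees are taken from the works just cited. The main work lies in fitting the encodings into five and three unknowns, and in proving that fewer do not suffice.

Section~\ref{S-Me} introduces parametric scheduling problems, and Section~\ref{S-Pdr} collects the notation and the known results we use. The main results are stated and proved in Section~\ref{S-Op}. Section~\ref{S-Aps} returns to scheduling and gives numerical examples.

\section{Motivating examples}\label{S-Me}

We take two problems from \cite{Kmax}. A project has $n$ activities with initiation times $x_{i}$ and completion times $y_{i}$. Under start-finish lags $a_{ij}$, the completion times are spread as widely as possible in the problem
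\begin{equation}
\text{maximize}\quad\max_{i}y_{i}-\min_{i}y_{i},
\qquad
\text{subject to}\quad y_{i}=\max_{j}(a_{ij}+x_{j}).
\label{P-sf}
\end{equation}
Under start-start lags $c_{ij}$, the corresponding problem is
\begin{equation}
\text{maximize}\quad\max_{i}x_{i}-\min_{i}x_{i},
\qquad
\text{subject to}\quad x_{i}\geq\max_{j}(c_{ij}+x_{j}).
\label{P-ss}
\end{equation}

Suppose the lags are given by formulas in some parameters, such as batch sizes or delivery delays. One would like to have a formula for an optimal schedule too. Among other things, it would guarantee that a small change of the parameters calls for only a small change of the schedule.

Such a formula need not exist. In \eqref{P-sf}, take $n=2$ and
$$
a_{11}=1+t,\qquad a_{22}=2-t,\qquad a_{12}=a_{21}=0,\qquad 0\leq t\leq1.
$$
An optimal schedule has $x_{2}-x_{1}\geq1+t$ if $t<1/2$, and $x_{1}-x_{2}\geq2-t$ if $t>1/2$, so it must jump. In larger projects, ties between optimal schedules may leave room to avoid the jumps. The problem is to recognize when they do.

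\section{Preliminary definitions and results}\label{S-Pdr}

\subsection{Idempotent semifield}

Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative idempotent semifield, ordered by $x\leq y$ if $x\oplus y=y$. The order is not assumed to be linear. The nonzero elements form an abelian lattice-ordered group with the meet $x\wedge y=(x^{-1}\oplus y^{-1})^{-1}$. Every such group embeds in a product of linearly ordered groups \cite{AF}, so equalities and inequalities can be verified one coordinate at a time.

Matrix operations are defined as usual. A vector is regular if it has no zero components. For a matrix or vector $\bm{A}=(a_{ij})$ without zero entries, the conjugate transpose is $\bm{A}^{-}=(a_{ji}^{-1})$.

\subsection{Tropical rational functions}

Let $Q=[0,1]^{d}$, where $d\geq1$. Consider the functions on $Q$ given by formulas built from the coordinates and rational constants with $\max$, $+$ and $-$. Together with $-\infty$, they form an idempotent semifield $\mathbb{F}_{d}$ with $\oplus=\max$ and $\otimes=+$. In $\mathbb{F}_{d}$ we use ordinary notation, and write $z^{+}=\max(z,0)$.

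A polyhedron is a finite union of closed rational simplices. A map is piecewise linear (PL) if it is affine, with rational coefficients, on each simplex of a rational triangulation. Since the vertices of a subdivision can be perturbed to rational points, the usual PL constructions can be performed with rational data.

From a formula one can compute a triangulation on which it is affine. Conversely, a PL function on $Q$ is a max-min combination of its affine pieces \cite{Ov}, so some positive integer multiple of it belongs to $\mathbb{F}_{d}$. In particular, each polyhedron in $Q$ is the zero set of a nonnegative element of $\mathbb{F}_{d}$.

\subsection{Relations, groups and automata}

Let $R$ be a finite set of pairs $(s,k)$, which we call labels. The simplicial complex $L(R)$ has as faces the subsets of rectangles $I\times J\subset R$. The complex $K(R)$ has as faces the sets $J$ such that $\{s\}\times J\subset R$ for some $s$. Walks in a complex may stay at a vertex. We use the following results.

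\begin{itemize}
\item[(A)] The projection $(s,k)\mapsto k$ is a homotopy equivalence $L(R)\to K(R)$. This is the form of Dowker's theorem given in \cite{BS}.
\item[(B)] There is a finitely presented group with two generators and unsolvable word problem \cite[Chapter~IV]{LS}.
\item[(C)] Solvability in integers is undecidable for systems that consist of linear equations and equations $\xi_{l}=\xi_{i}\xi_{j}$ \cite{Mat}.
\item[(D)] The vectors of letter counts of a context-free language form an effectively computable semilinear set \cite{Parikh}.
\item[(E)] Solvability is decidable for finite systems of equations in a free group, where the unknowns may be twisted by automorphisms from a given finite group and are confined to given rational subsets \cite{DG}.
\end{itemize}

\section{Optimization problem}\label{S-Op}

Let $\bm{A}\in\mathbb{X}^{m\times n}$ have no zero entries, $\bm{B}$ have nonzero columns $\bm{b}_{1},\ldots,\bm{b}_{n}$, and $\bm{p}$, $\bm{q}$ be regular. The problem is to find regular vectors $\bm{x}\in\mathbb{X}^{n}$ that
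\begin{equation}
\text{maximize}\quad f(\bm{x})=\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}.
\label{P-main}
\end{equation}
We call it solvable if $f$ has a greatest value. Put
$$
\beta_{k}=\bm{q}^{-}\bm{b}_{k},
\qquad
\Delta=\bm{q}^{-}\bm{B}\bm{A}^{-}\bm{p}=\bigoplus_{s,k}\beta_{k}a_{sk}^{-1}p_{s},
\qquad
w_{sk}=\Delta\beta_{k}^{-1}a_{sk}p_{s}^{-1}.
$$
The slack matrix $\bm{W}=(w_{sk})$ satisfies $\bigwedge_{s,k}w_{sk}=\mathbb{1}$. Every matrix with this property is a slack matrix: take $\bm{A}=\bm{W}$, $\bm{B}=\bm{I}$, and let all components of $\bm{p}$ and $\bm{q}$ be $\mathbb{1}$.

\subsection{The main results}

We begin with a description of the solutions that holds in any semifield.

\begin{lemma}\label{L-uv}
The least upper bound of $f$ is $\Delta$. It is attained exactly at the vectors with components $x_{k}=\alpha\beta_{k}^{-1}u_{k}^{-1}$, where $\alpha\ne\mathbb{0}$ and, for some $\bm{v}$,
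\begin{equation}
\bigwedge_{k}u_{k}=\bigwedge_{s}v_{s}=\mathbb{1},
\qquad
v_{s}u_{k}\geq w_{sk}\quad\text{for all }s,k.
\label{E-uv}
\end{equation}
\end{lemma}
\begin{proof}
Any regular $\bm{x}$ can be written in this way with $\alpha=\bm{q}^{-}\bm{B}\bm{x}$ and $\bigwedge_{k}u_{k}=\mathbb{1}$. Substitution gives
\begin{equation}
f(\bm{x})=\Delta\Bigl(\bigwedge_{s}\bar{v}_{s}\Bigr)^{-1},
\qquad
\bar{v}_{s}=\bigoplus_{k}w_{sk}u_{k}^{-1}\geq\mathbb{1}.
\label{E-f}
\end{equation}
Hence $f(\bm{x})\leq\Delta$, with equality if and only if $\bigwedge_{s}v_{s}=\mathbb{1}$ for some $\bm{v}\geq\bar{\bm{v}}$. This is \eqref{E-uv}. For a fixed $s$, the vector with $x_{k}=a_{sk}^{-1}$ has $f(\bm{x})\geq\bigoplus_{k}\beta_{k}a_{sk}^{-1}p_{s}$. Every upper bound of $f$ is therefore at least $\Delta$.
\end{proof}

The next theorem identifies the property of a linear order that is actually needed. Splitting conditions of this kind are studied in the theory of lattice-ordered groups under the name of feeble projectability \cite{KM}.

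\begin{theorem}\label{T-semifield}
The following statements are equivalent:
\begin{enumerate}
\item Every problem \eqref{P-main} over $\mathbb{X}$ is solvable.
\item Every such problem with $m=n=2$ is solvable.
\item If $a\wedge b=\mathbb{1}$ and $c\geq\mathbb{1}$, then $c=c_{1}\oplus c_{2}$ with $c_{1}\wedge c_{2}=a\wedge c_{1}=b\wedge c_{2}=\mathbb{1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume the second statement, and solve \eqref{E-uv} for $w_{11}=a$, $w_{22}=b$, $w_{12}=w_{21}=c$. In a coordinate where $c>\mathbb{1}$, either $u_{1}=v_{1}=a=\mathbb{1}$ and $u_{2}\geq c$, or $u_{2}=v_{2}=b=\mathbb{1}$ and $u_{1}\geq c$. Thus $c_{1}=c\wedge u_{2}$ and $c_{2}=c\wedge u_{1}$ satisfy the third statement.

Assume the third statement. We claim that, if $c\wedge a_{1}\wedge\cdots\wedge a_{r}=\mathbb{1}$, then $c=c_{1}\oplus\cdots\oplus c_{r}$ with $c_{i}\wedge a_{i}=\mathbb{1}$ and $c_{i}\wedge c_{j}=\mathbb{1}$ for $i\ne j$. This follows by induction: split $c$ with $a=a_{1}$ and $b=c\wedge a_{2}\wedge\cdots\wedge a_{r}$, and continue with the second summand. Apply the claim to the entries of $\bm{W}$ and their sum $c$, and put
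$$
u_{k}=\mathbb{1}\oplus\bigoplus_{s,\ j\ne k}c_{sj},
\qquad
v_{s}=\mathbb{1}\oplus\bigoplus_{i\ne s,\ k}c_{ik}.
$$
In a coordinate where $c>\mathbb{1}$, exactly one $c_{sk}$ differs from $\mathbb{1}$. There $w_{sk}=u_{k}=v_{s}=\mathbb{1}$, and the other components of $\bm{u}$ and $\bm{v}$ equal $c$. So \eqref{E-uv} holds.
\end{proof}

By the example in Section~\ref{S-Me}, the semifields $\mathbb{F}_{d}$ do not have this property. Our main result concerns the recognition of solvable problems over them.

\begin{theorem}\label{T-main}
Fix $d,n\geq1$. Solvability of problem \eqref{P-main} over $\mathbb{F}_{d}$, with $n$ unknowns and data given by formulas, is decidable if and only if
$$
d=1,\qquad\text{or}\qquad n\leq2,\qquad\text{or}\qquad d=2\ \text{ and }\ n\leq4.
$$
It is undecidable already for $(d,m,n)=(2,16,5)$ and for $(d,m,n)=(3,3,3)$.
\end{theorem}

The proof occupies the next two subsections. Both rest on a geometric form of system \eqref{E-uv}.

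\begin{lemma}\label{L-cover}
A problem over $\mathbb{F}_{d}$ is solvable if and only if $Q$ has covers by polyhedra $U_{1},\ldots,U_{n}$ and $V_{1},\ldots,V_{m}$ such that $w_{sk}=0$ on $V_{s}\cap U_{k}$ for all $s,k$.
\end{lemma}
\begin{proof}
Given a solution of \eqref{E-uv}, take the zero sets of $u_{k}$ and $v_{s}$. Given the covers, triangulate $Q$ so that their members are subcomplexes and $\bm{W}$ is affine on simplices. Let $u_{k}$ equal $0$ at the vertices in $U_{k}$ and $N$ at the other vertices, and extend it affinely. Define $v_{s}$ in the same way. For $N$ large, $v_{s}+u_{k}\geq w_{sk}$ holds at the vertices and hence everywhere. For a suitable integer $N$, the functions belong to $\mathbb{F}_{d}$.
\end{proof}

The lemma shows that neither repeating a column nor adding an unused parameter affects solvability. It therefore suffices to prove the two undecidability statements and the three decidability statements of Theorem~\ref{T-main}.

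\subsection{Undecidable cases}

There are only finitely many complexes on five vertices, so we store a group presentation in a long sequence of them. Let $\mathcal{F}$ consist of the ten edges on $\{1,\ldots,5\}$ and the six triangles that contain the vertex $5$. A zigzag is a sequence
$$
K_{0}\subset K_{1}\supset K_{2}\subset\cdots\supset K_{2N}
$$
of unions of members of $\mathcal{F}$, where $K_{0}$ is the boundary of the triangle $123$ and $K_{2N}$ is an edge. It is passable if there are loops $\gamma_{i}$ in $K_{2i}$ such that $\gamma_{0}$ goes once around $K_{0}$, and $\gamma_{i}$ is freely homotopic to $\gamma_{i+1}$ in $K_{2i+1}$. Throughout, $G$ denotes the complete graph on $\{1,2,3,4\}$.

\begin{lemma}\label{L-zigzag}
It is undecidable whether a zigzag is passable.
\end{lemma}
\begin{proof}
The group $\Phi=\pi_{1}(G,2)$ is free with a basis $a,b_{1},b_{2}$, where $a$ is the loop $2312$. It is undecidable whether $a$ lies in the normal closure of given elements $r_{1},\ldots,r_{l}$. Indeed, take the relators of the group in (B) on $b_{1},b_{2}$, and one more relator that equates $a$ with a word to be tested.

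For distinct vertices $i,j$ of $G$, let $G_{ij}$ be $G$ with the path $i5j$ added. If $j'\ne i,j$ is another vertex of $G$, both inclusions in
$$
G_{ij}\subset G_{ij}\cup[5jj']\supset G_{ij'}
$$
are homotopy equivalences. We say that the second end of the path slides from $j$ to $j'$. The first end slides in the same way.

Starting from $G_{12}$, the second end can traverse any closed walk in $G$ based at $2$. Before it makes two steps $j\to1\to j'$, the first end slides to a vertex outside $\{1,j,j'\}$, and afterwards it slides back. The first end then traverses a null-homotopic loop. Write $\pi_{1}(G_{12},2)=\Phi*\langle c\rangle$, where $c$ is the loop $2152$. If the walk represents $r^{-1}$, the slides induce the automorphism that fixes $\Phi$ and sends $c$ to $cr$.

Precede these slides by $G\subset G\cup[125]\supset G_{12}$, and follow them by the reverse sequence. The triangle $[125]$ kills $c$. Hence this block takes a loop $g$ in $G$ to a loop $g'$ exactly when some word $z(c)\in\Phi*\langle c\rangle$ has $z(1)$ conjugate to $g$ and $z(r)$ conjugate to $g'$. This requires $g$ and $g'$ to be conjugate modulo $r$. It is possible whenever they are equal modulo $r$: write $g'$ as $g$ times a product of conjugates of $r^{\pm1}$, and replace $r$ by $c$.

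Concatenate $K_{0}\subset G\supset G$, the blocks for $r_{1},\ldots,r_{l}$, and $G\subset G\supset[12]$. The normal closure of all the $r_{i}$ is the product of their separate normal closures. The zigzag is therefore passable if and only if $a$ belongs to it.
\end{proof}

\begin{lemma}\label{L-two}
From a zigzag one can compute a $16\times5$ slack matrix over $\mathbb{F}_{2}$, with values in $[0,1]$, that has the following properties. If the zigzag is passable, the problem is solvable. Otherwise, every continuous $\bm{x}$ has $f(\bm{x})\leq\Delta-1$ at some point of $Q$.
\end{lemma}
\begin{proof}
Divide $Q$ into concentric closed square rings $Q_{0},\ldots,Q_{2N-1}$, listed from the outside, and a central square $Q_{2N}$. Cut $Q_{0}$ into three sectors, one for each edge of $K_{0}$. For $F\in\mathcal{F}$, let $Z_{F}$ be the union of the sector of $F$, if there is one, and the sets $Q_{i}$ with $i\geq1$ and $F\subset K_{i}$. Choose $h_{F}\in\mathbb{F}_{2}$, with values in $[0,1]$, equal to $0$ on $Z_{F}$ and to $1$ outside a neighborhood of $Z_{F}$ that is narrow in comparison with the rings and sectors. Index the rows by $\mathcal{F}$, and put
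$$
w_{Fk}=h_{F}\quad\text{if }k\in F,
\qquad
w_{Fk}=1\quad\text{if }k\notin F.
$$

Suppose the zigzag is passable. Its loops and homotopies give a PL map $\theta$ from $Q$ to the simplex on five vertices that sends $Q_{i}$ into $K_{i}$ and each sector into its edge. Let $U_{k}$ be the set where the barycentric coordinate $\theta_{k}$ is largest, and let $V_{F}=Z_{F}\cap\theta^{-1}(F)$. These covers satisfy Lemma~\ref{L-cover}.

Conversely, let $\bm{x}$ be continuous with $f(\bm{x})>\Delta-1$ everywhere. By \eqref{E-f} and compactness, there is $\eta>0$ such that at each point some $F$ satisfies $w_{Fk}-u_{k}\leq1-\eta$ for all $k$. Then $u_{k}\geq\eta$ for $k\notin F$, and $h_{F}<1$ since some $u_{k}$ vanishes. Define $\theta$ by normalizing the coordinates $(\eta-u_{k})^{+}$. For every $t$, the point $\theta(t)$ lies in a face $F$ with $h_{F}(t)<1$.

Thus $\theta$ maps a middle curve of $Q_{2i}$ into $K_{2i}$, and the annulus between consecutive curves into $K_{2i+1}$. The curve in $Q_{0}$ is mapped into the edge of the current sector, or into the union of two edges near a cut. It therefore goes once around $K_{0}$, and the zigzag is passable.
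\end{proof}

With three unknowns, a solution gives only a map to a circle, whose winding numbers obey linear relations. We obtain multiplication from surfaces across which this map may jump in a restricted way.

\begin{lemma}\label{L-three}
From a system as in (C) one can compute a $3\times3$ slack matrix over $\mathbb{F}_{3}$ that has the following properties. If the system has an integer solution, the problem is solvable. Otherwise, \eqref{E-uv} has no continuous solution.
\end{lemma}
\begin{proof}
\emph{Construction.} For each equation $\xi_{l}=\xi_{i}\xi_{j}$, place an unknotted polyhedral torus in a separate ball inside $Q$. Let $a$ and $b$ be its meridian and longitude. Remove an open disc away from $a\cup b$ to obtain a surface $\Sigma$. Choose a collar $\Sigma\times[-1,1]$ with the positive side outward, and let $a^{\pm},b^{\pm}$ be the copies of $a,b$ at the levels $\pm1$. With suitable orientations, $\lk(a^{+},b)=\lk(b^{-},a)=1$, and the other linking numbers of these copies with $a$ and $b$ vanish.

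The complement of the collars is connected. By Alexander duality, it contains closed polygons with any prescribed linking numbers. Choose disjoint polygons $\gamma_{r}$, one for each unknown $\xi_{r}$, such that for every torus $\lk(a,\gamma_{r})=\delta_{ri}$ and $\lk(b,\gamma_{r})=\delta_{rj}$, where $\delta$ is the Kronecker symbol. Let $\Omega$ be a union of thin closed tubes around them, and let $M$ be $Q$ with $\Omega$ and all the surfaces $\Sigma$ removed.

Let $S$ be the boundary of the standard triangle with vertices $\bm{e}_{1},\bm{e}_{2},\bm{e}_{3}$. Again by duality, homotopy classes of maps $M\to S$ correspond to integer cycles
$$
\zeta=\sum_{r}\xi_{r}\gamma_{r}+\sum_{\Sigma}(\mu_{\Sigma}a+\nu_{\Sigma}b),
$$
the winding number along a loop being its linking number with $\zeta$. For a fixed $\Sigma$, the winding numbers along $a^{+},b^{+}$ and along $a^{-},b^{-}$ are the rows of
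\begin{equation}
\left(\begin{array}{cc}\xi_{i}+\nu_{\Sigma}&\xi_{j}\\ \xi_{i}&\xi_{j}+\mu_{\Sigma}\end{array}\right).
\label{E-wind}
\end{equation}

To the linear equations of the system, add $\xi_{i}+\nu_{\Sigma}=\xi_{l}$ and $\xi_{j}+\mu_{\Sigma}=1$ for each $\Sigma$. Write each linear equation as $\lk(\rho,\zeta)=\kappa$, with disjoint closed polygons $\rho$ outside $\Omega$ and the collars. Let $\Lambda\subset\Sigma$ be a thin closed annulus along $\partial\Sigma$. Let $D$ be the union of thin tubes around the polygons $\rho$ and of all sets $\Lambda\times[-1,1]$. Choose a PL map $\theta^{0}\colon D\to S$ that winds $\kappa$ times along $\rho$ and equals $\bm{e}_{1}$ on $\Lambda\times[-1,1]$. Let $D_{k}$ be the part of the interior of $D$ where $\theta^{0}_{k}>0$.

Take nonnegative $w_{sk}\in\mathbb{F}_{3}$ that are positive exactly on the sets
$$
O_{sk}=D_{k}\ \ (s\ne k),
\quad
O_{11}=M\cup D_{1},
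\quad
O_{22}=M\cup D_{2},
\quad
O_{33}=Q\setminus\Omega.
$$
Since $D_{1}\cap D_{2}\cap D_{3}$ is empty, this is a slack matrix.

\emph{From a continuous solution to integers.} At each point some $v_{s}$ vanishes, and then $u_{k}\geq w_{sk}$ for all $k$. Hence $\bm{u}$ does not vanish on $M$, and $u_{k}>0$ on $D_{k}$. Let $\zeta$ be the cycle of the map $\theta=\bm{u}/(u_{1}+u_{2}+u_{3})$ from $M$ to $S$. Along $\rho$, the point $\theta^{0}$ lies in the smallest face that contains $\theta$. The two maps are thus homotopic there, and all the linear equations hold.

On $\Sigma$ we have $u_{3}+v_{3}>0$. For a small fixed $\tau>0$ and every $t\in\Sigma$, it follows that $u_{3}(t,\tau)>0$ or $v_{3}(t,-\tau)>0$. In the first case, $\theta(t,\tau)\ne\bm{e}_{1}$. In the second, $v_{1}$ or $v_{2}$ vanishes at $(t,-\tau)$, so $u_{1}+u_{2}>0$ there and $\theta(t,-\tau)\ne\bm{e}_{3}$. Therefore, the map
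$$
\Sigma\to S\times S,\qquad t\mapsto(\theta(t,\tau),\theta(t,-\tau))
$$
omits the point $(\bm{e}_{1},\bm{e}_{3})$. On the middle circle of $\Lambda$, both components lie in the open arc $\theta_{1}>0$, which misses $\bm{e}_{3}$. Cut $\Sigma$ along this circle and attach a disc mapped into the square of the arc. We obtain a map of tori that is not surjective, and so has degree zero. Up to sign, the degree is the determinant of \eqref{E-wind}, which equals $\xi_{l}-\xi_{i}\xi_{j}$.

\emph{From integers to a solution.} An integer solution determines $\mu_{\Sigma}$, $\nu_{\Sigma}$ and $\zeta$. Consider the arcs $E_{k}=\{\theta_{k}=0\}$ and $E'_{k}=\{\theta_{k}\geq1/2\}$ of $S$. Each of the two triples covers $S$, and $E_{k}\cap E'_{k}=\emptyset$.

For each $\Sigma$, choose a PL map $\psi\colon\Sigma\to S$ that equals $\bm{e}_{1}$ on $\Lambda$ and has winding numbers $\xi_{i}$ and $1$ along $a$ and $b$. Choose a PL map $\varphi\colon S\to S$ of degree $\xi_{j}$ that fixes $E_{3}\cup E'_{3}$ pointwise. Put $\theta=\psi$ on $\Sigma\times[-1,0)$, $\theta=\varphi\circ\psi$ on $\Sigma\times(0,1]$, and $\theta=\theta^{0}$ on $D$.

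This map is continuous on the boundary of each collar, whose first homology has the basis $a^{\pm},b^{\pm}$. Its winding numbers along this basis and along the polygons $\rho$ agree with $\zeta$. By the homotopy extension property, $\theta$ extends to a PL map on the closure of the rest of $M$. Put
$$
U_{k}=\Omega\cup\overline{\theta^{-1}(E_{k})},
\qquad
V_{s}=\Omega\cup\overline{\theta^{-1}(E'_{s})}.
$$
These are covers of $Q$. The set $U_{k}$ misses $D_{k}$, and $U_{k}\cap V_{k}$ misses $M$. At a point $t\in\Sigma\cap U_{3}\cap V_{3}$, one of $\psi(t)$ and $\varphi(\psi(t))$ would lie in $E_{3}$ and the other in $E'_{3}$. This is impossible, because $\varphi$ fixes both arcs. So $V_{s}\cap U_{k}$ misses $O_{sk}$, and Lemma~\ref{L-cover} applies.
\end{proof}

The undecidability statements of Theorem~\ref{T-main} follow. Both proofs exclude all continuous solutions, so they remain valid if other continuous operations are admitted in formulas. Moreover, since any proposed formula can be checked, in these cases no computable function of the input length bounds the length of a shortest solution.

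\subsection{Decidable cases}

Fix a triangulation of $Q$ on whose simplices $\bm{W}$ is affine. For a simplex $\sigma$, let $R_{\sigma}$ be the set of labels $(s,k)$ with $w_{sk}=0$ on $\sigma$. Write $L_{\sigma}=L(R_{\sigma})$ and $K_{\sigma}=K(R_{\sigma})$. Note that an entry which vanishes at an interior point of $\sigma$ vanishes on all of $\sigma$.

A labeling assigns a label to each maximal simplex of some subdivision, so that the labels present at any interior point of any $\sigma$ form a face of $L_{\sigma}$. By Lemma~\ref{L-cover}, solvability is equivalent to the existence of a labeling. Indeed, a small simplex in $V_{s}\cap U_{k}$ can be labeled $(s,k)$, and the covers are recovered by collecting the simplices with a given $k$ or $s$.

\begin{lemma}\label{L-easy}
Solvability is decidable if $d=1$ or $n\leq2$.
\end{lemma}
\begin{proof}
For $d=1$, a labeling amounts to a walk in $L_{\sigma}$ for each segment $\sigma$, such that the two labels meeting at a vertex $o$ form a face of $L_{o}$. This is a reachability problem in a finite graph. The case $n=1$ is trivial.

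For $n=2$, put $z=u_{2}-u_{1}$. System \eqref{E-uv} says that at each point some row satisfies $w_{s1}\leq(-z)^{+}$ and $w_{s2}\leq z^{+}$. Given a solution, let $\varepsilon(\sigma)=0$ if $z$ vanishes somewhere in the interior of $\sigma$, and let $\varepsilon(\sigma)$ be the sign of $z$ there otherwise. Let $N$ be a positive integer upper bound of $\bm{W}$. Define $z'$ to equal $N\varepsilon(\sigma)$ at the barycenter of $\sigma$, and to be affine on the barycentric subdivision. We claim that $z'$ satisfies the condition as well. Since its positive integer multiples then do too, only finitely many functions need to be tested.

Consider the simplex given by a chain $\sigma_{0}<\cdots<\sigma_{j}=\sigma$. If $\varepsilon(\sigma)=0$, a whole row vanishes on $\sigma$. Otherwise assume, by symmetry, that $\varepsilon(\sigma)=1$, so that no sign in the chain is negative. If none is zero, any row with $w_{s1}=0$ on $\sigma$ will do. If $\sigma_{i}$ is the largest member with sign zero, take a zero $t$ of $z$ in its interior. Some row $s$ satisfies the condition along a sequence of interior points of $\sigma$ that tends to $t$. Then $w_{s1}=0$ on $\sigma$ and $w_{s2}=0$ on $\sigma_{i}$. Hence $w_{s2}\leq z'$ at all barycenters of the chain, which proves the claim.
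\end{proof}

Now let $d=2$ and $n=4$. For an edge $e$ between triangles $\sigma$ and $\sigma'$, define a graph $Y_{e}$. Its vertices are the pairs $(\lambda,\lambda')\in R_{\sigma}\times R_{\sigma'}$ that form a face of $L_{e}$. A step moves $\lambda$ along an edge of $L_{\sigma}$, or $\lambda'$ along an edge of $L_{\sigma'}$, provided that the labels involved form a face of $L_{e}$. For a boundary edge, let $Y_{e}$ be the graph of $L_{\sigma}$.

\begin{lemma}\label{L-walks}
A labeling exists if and only if one can choose
\begin{enumerate}
\item for each vertex $o$, a rectangle in $R_{o}$ and, for each triangle $\sigma$ at $o$, a walk in $L_{\sigma}$ that stays in this rectangle;
\item for each edge $e$, a walk in $Y_{e}$,
\end{enumerate}
so that the six walks around each triangle $\sigma$ form a null-homotopic loop in $L_{\sigma}$.
\end{lemma}
\begin{proof}
Given a labeling, read the labels along a curve that runs just inside $\partial\sigma$. The fans of small triangles at the corners give the first kind of walks. Along $e$, move on both sides together, and at each subdivision point pass through one fan and then the other. This is a walk in $Y_{e}$. The disc bounded by the curve lies in the interior of $\sigma$, so its map to the nerve of the labeled cover is a null-homotopy in $L_{\sigma}$.

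Conversely, draw a thin collar inside each triangle. Divide it into sectors at the corners and into quadrilaterals along the edges, using the same division points on both sides of an edge, and label the cells by the walks. A null-homotopy gives a simplicial map from a triangulated disc to $L_{\sigma}$, whose boundary is the given loop with repetitions. The barycentric stars of the vertices of this disc, labeled by their images, fill in the rest of $\sigma$.
\end{proof}

Fix the rectangles and the labels at which the walks meet; there are finitely many choices. By (A), we obtain a \emph{polygon system}. This means a finite family of polygons, each with a complex and with a vertex of that complex at each corner. The unknowns are homotopy classes of paths, one for each side, and the product around each polygon must be trivial.

We shall express the further conditions on the sides in two ways. Two sides are \emph{glued} if the complex of one contains that of the other and their paths must be homotopic in the larger complex. A \emph{counter} on a side is a finite automaton whose transitions carry an integer vector and at most one edge. The path must be homotopic to one spelled by an accepting run, and the output is the sum of the vectors along the run. The outputs of all counters are subject to a common semilinear condition. A fixed path is a special case of a counter.

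On a graph, a counter can be assumed to read reduced paths, by the method of Benois \cite{Benois}. Indeed, by (D), the outputs of the null-homotopic runs between two states form a semilinear set, which can be generated by added transitions that carry no edge. Consequently, a counter can be restricted to a subgraph, and two counters on one path can be merged. A counter on a product without cancellation can be split into counters on the factors, after a finite choice of intermediate states.

Let $H$ be a finitely generated subgroup of a product of two fundamental groups. Call it \emph{tame} if its quotient $\bar{H}$ by the elements of the forms $(g,1)$ and $(1,g')$ is cyclic. By Goursat's lemma, $H$ consists of those pairs from its two projections that have equal images in $\bar{H}$. Membership in a tame subgroup can therefore be expressed by two counters.

Finally, call a complex on four vertices \emph{large} if it has a noncyclic fundamental group. The large complexes are $G$, the graphs $G-\epsilon$ with one edge removed, and the complexes $G+T$ with one triangle filled.

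\begin{lemma}\label{L-wall}
Suppose that $K=K_{\sigma}$ and $K'=K_{\sigma'}$ are large. Up to fixed paths at the ends, the pairs of paths given by the walks between two connected vertices of $Y_{e}$ either form a tame subgroup, or are all the pairs of loops that are homotopic in some large complex containing $K\cup K'$.
\end{lemma}
\begin{proof}
The vertices of $Y_{e}$ with given columns $(i,j)$ are connected by steps that change only rows. We may thus identify them, and regard $Y_{e}$ as a graph on pairs of columns. Let $\Gamma,\Gamma'$ be the graphs of $K,K'$, and $\Phi,\Phi'$ their fundamental groups. The definition of $Y_{e}$ gives two facts.

First, the pairs $(i,i)$ are vertices, and so is $(i,j)$ if $ij\in\Gamma\cap\Gamma'$. Second, a vertex $(i,j)$ is adjacent to $(i,i)$ if $ij\in\Gamma'$, and to $(j,j)$ if $ij\in\Gamma$.

Since $\Gamma\cap\Gamma'$ is connected, all vertices that are not isolated lie in the component of the diagonal. An isolated vertex gives the trivial subgroup. Let $H\subset\Phi\times\Phi'$ be given by the loops in that component. It contains $(g,g)$ for every loop $g$ in $\Gamma\cap\Gamma'$.

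Suppose that $\Gamma=\Gamma'=G-ij$. A step that involves a triangle of $\Gamma$ identifies two paths around this triangle. A passage through $(i,j)$ or $(j,i)$ gives a diagonal pair, or identifies the two paths of length two from $i$ to $j$. Any such identification kills a basis element of the rank two group $\Phi$. So $H$ is the diagonal or is tame.

In all other cases $\Gamma\cup\Gamma'=G$, and every vertex is on the diagonal or adjacent to it. A step that involves three columns, extended to the diagonal at both ends, gives two paths that together go once around a triangle $T$. Modulo common edges, this generator is $(\partial T,1)$ if $\partial T\subset\Gamma$, and $(1,\partial T)$ if $\partial T\subset\Gamma'$. If neither holds, then $\Gamma=G-ij$ and $\Gamma'=G-ik$, and the generator is the mixed pair $(ikj,ij)$.

Let $\Gamma$ and $\Gamma'$ lack different edges. Without the mixed pair, $\bar{H}$ is generated by the only cycle of $\Gamma\cap\Gamma'$. With it, $H$ contains the graph of the isomorphism $\Phi\to\Phi'$ induced by $G+[ijk]$. Any further triangle then kills a basis element and makes $H$ tame.

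It remains, by symmetry, to consider $\Gamma'=G$. Here $H$ is generated by the diagonal of $\Phi$ and the pairs $(1,\partial T)$ for $T$ in some set $\mathcal{S}$. We may add to $\mathcal{S}$ the triangles filled in $K$ or $K'$. If $\Phi$ and these loops generate $\Phi'$, then $\{g':(1,g')\in H\}$ is normal in $\Phi'$. So $H$ consists of the pairs homotopic in $G\cup\mathcal{S}$, and it is tame if this complex is not large. If they do not generate $\Phi'$, then $\Gamma=G-\epsilon$ contains every $\partial T$, and $H$ is the diagonal or is tame.
\end{proof}

The last tool removes gluings between polygons that have the same graph. It adapts the surface method for quadratic equations in free groups \cite{Culler}. We allow twisted gluings, in which a given automorphism of the graph must carry one path to the other. The sides that are not glued are called free.

A \emph{pattern} divides each free side into zero or more pieces, assigns vertices to their ends, and pairs the pieces by automorphisms, possibly with reversal. A \emph{filling} of it is any choice of paths for the pieces that respects these data.

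\begin{lemma}\label{L-pattern}
For a polygon system over one finite graph $\Gamma$, with twisted gluings and no other conditions, one can compute a finite list of patterns such that
\begin{enumerate}
\item every filling of a listed pattern extends to a solution;
\item in any solution, the reduced paths on the free sides are formed without cancellation from a filling of a listed pattern.
\end{enumerate}
\end{lemma}
\begin{proof}
Glue the polygons into a surface, with their corners as marked points. Take a solution in reduced paths. In each polygon, cancellation pairs the letters by disjoint chords. Map a strip around each chord onto its edge, and the remaining regions to vertices. These maps agree across glued sides up to automorphisms, so on a disc without marked points they combine into one map to $\Gamma$.

The chords join into closed curves and arcs that end on free sides. No arc cuts off a disc without marked points, since a nonempty part of a reduced path would then be null-homotopic. By Euler's formula, the arcs fall into a computably bounded number of disjoint bands of parallel arcs. The ends of the bands define a pattern, and the solution gives a filling without cancellation. The long sides of a band are mapped to vertices. We may therefore replace the path across the band by any other path with the same ends, and still have a solution.

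To recognize suitable patterns among those of bounded size, enlarge $\Gamma$ by one new edge for each pair of pieces, together with a separate image of that edge under each automorphism of $\Gamma$. List the pattern if its filling by the new edges extends to a solution over the enlarged graph. This is decidable by (E), since the paths between two vertices form a rational subset of the free group on the edges. The patterns obtained from bands pass the test. If a pattern passes, any of its fillings extends to a solution, by an equivariant substitution for the new edges.
\end{proof}

\begin{lemma}\label{L-four}
Solvability is decidable if $d=2$ and $n\leq4$.
\end{lemma}
\begin{proof}
We transform each polygon system from Lemma~\ref{L-walks} in three stages, branching over finitely many choices. Only finitely many subgroups $H$ occur, so the counters for the tame ones can be tabulated in advance.

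\emph{Complexes that are not large.} The conditions at corners and boundary edges are counters. If $K_{\sigma}$ is not large, a loop in it is null-homotopic exactly when it is null-homologous, which is a semilinear condition on its edge counts. Remove the polygon of $\sigma$, and let each adjacent $Y_{e}$ act as a counter on the opposite side and output these counts. A counter that is left without a side contributes a semilinear set by (D). By Lemma~\ref{L-wall}, each remaining $Y_{e}$ can be replaced by counters and gluings, with a new two-sided polygon for the intermediate complex.

\emph{The graph $G$.} Apply Lemma~\ref{L-pattern} to the polygons with complex $G$ and the gluings among them. Subdivide the sides glued to their free sides, and split their counters, according to the pattern. This is legitimate because a product without cancellation lies in $G-\epsilon$ only if its factors do. The polygons with complex $G$ disappear, and each pair of pieces becomes one path in $G$ that links two counters or sides.

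A link that involves a counter yields a counter or a semilinear condition. A link between equal complexes is a gluing, and so is a link between $G-\epsilon$ and $G+T$. The latter gluing is a homotopy equivalence if $\epsilon\subset T$; otherwise it has cyclic image and is tame. A link between two different graphs $G-\epsilon$ is tame because their intersection has one cycle. A link between two different complexes $G+T$ is tame because their union has a cyclic fundamental group. Replace all tame conditions by counters.

\emph{Complexes of rank two.} Let $\Theta$ be the graph with two vertices joined by three edges. Each $G-\epsilon$ is a subdivision of $\Theta$, and $G+T$ becomes $\Theta$ when $T$ is contracted. For $\epsilon\subset T$, the resulting map $G-\epsilon\to\Theta$ merely contracts one half of each subdivided edge, so it is homotopic to a homeomorphism. After fixed paths are split off, all remaining polygons thus have the graph $\Theta$, and all gluings are twisted by its automorphisms.

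Apply Lemma~\ref{L-pattern} once more. Every pair of pieces now carries two counters, whose joint outputs form a semilinear set. The system reduces to finitely many systems of linear equations in nonnegative integers, which can be tested for solvability.
\end{proof}

Lemmas~\ref{L-easy} and~\ref{L-four} complete the proof of Theorem~\ref{T-main}.

\subsection{Extension to constrained problems}

Add to problem \eqref{P-main} over $\mathbb{F}_{d}$ a constraint $\bm{C}\bm{x}\leq\bm{x}$, where $\bm{C}$ has no cycle of positive weight at any point of $Q$. Let $\bm{C}^{\ast}=\bm{I}\oplus\bm{C}\oplus\cdots\oplus\bm{C}^{n-1}$. The feasible vectors are those of the form $\bm{C}^{\ast}\bm{z}$, since this is true pointwise and one can take $\bm{z}=\bm{x}$. As in \cite{Kmax}, we obtain an unconstrained problem with the matrices $\bm{A}\bm{C}^{\ast}$ and $\bm{B}\bm{C}^{\ast}$, and it is enough that $\bm{A}\bm{C}^{\ast}$ have no zero entries. The number of unknowns is unchanged, so Theorem~\ref{T-main} holds for these problems as well.

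\section{Application to project scheduling}\label{S-Aps}

\subsection{Representation and solution of problems}

Let the lags belong to $\mathbb{F}_{d}$, and let all components of $\bm{p}$ and $\bm{q}$ equal $0$. Problem \eqref{P-sf} with finite lags is \eqref{P-main} with $\bm{B}=\bm{A}$. Problem \eqref{P-ss}, with an irreducible $\bm{C}$ that has no positive cycles, is the constrained problem with $\bm{A}=\bm{B}=\bm{I}$. In the decidable cases of Theorem~\ref{T-main}, one can therefore tell whether a closed-form optimal schedule exists. The negative results also carry over.

\begin{lemma}\label{L-sched}
The existence of a closed-form optimal schedule is undecidable for problem \eqref{P-sf} if $(d,n)$ is $(3,4)$ or $(2,17)$, and for problem \eqref{P-ss} if $(d,n)$ is $(3,6)$ or $(2,21)$.
\end{lemma}
\begin{proof}
Take $\bm{W}$ from Lemma~\ref{L-three} or Lemma~\ref{L-two}. By Lemma~\ref{L-cover}, its entries may be truncated at $1$.

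For \eqref{P-sf}, append a row of ones and repeat columns to obtain a square matrix $\bm{A}$. Then $\beta_{k}=\Delta=1$, and $\bm{A}$ is its own slack matrix. The added row and columns do not affect solvability.

For \eqref{P-ss}, introduce one activity for each row $s$ and one for each column $k$ of $\bm{W}$. Put $c_{sk}=w_{sk}-2$, and let all other lags equal $-1$. The deviation is at most $2$, and equals $2$ only if $\max_{k}x_{k}-\min_{s}x_{s}=2$. In that case, $u_{k}=\max_{k'}x_{k'}-x_{k}$ and $v_{s}=x_{s}-\min_{s'}x_{s'}$ satisfy \eqref{E-uv}. Conversely, truncate a solution of \eqref{E-uv} at $1$. Then $x_{k}=2-u_{k}$ and $x_{s}=v_{s}$ form a feasible schedule with deviation $2$. Applied at a single point of $Q$, this also shows that the optimum is always $2$.
\end{proof}

By Lemma~\ref{L-two}, relaxing the requirement of optimality does not help.

\begin{corollary}
For problem \eqref{P-sf} with $17$ activities, two parameters and lags in $[0,1]$, no algorithm distinguishes between the following cases:
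\begin{enumerate}
\item A closed-form schedule attains the deviation $1$ for all parameter values.
\item Under every continuous schedule, all activities complete simultaneously for some parameter values.
\end{enumerate}
\end{corollary}

\subsection{Numerical examples}

Consider problem \eqref{P-sf} with one parameter and the matrix
$$
\bm{A}=\left(\begin{array}{ccc}g&\max(g,h)&2\\1&h&2\\2&2&2\end{array}\right),
\qquad
g=(3t-2)^{+},\quad h=(1-3t)^{+}.
$$
Here $\Delta=2$ and $\bm{W}=\bm{A}$. The only label is $(1,1)$ for $t<1/3$, and $(2,2)$ for $t>2/3$. Both indices change, as in the example of Section~\ref{S-Me}. This time, however, the middle segment admits the walk $(1,1),(1,2),(2,2)$, so a closed-form solution exists. One of them is
$$
\bm{x}=\left(\begin{array}{c}1-3t\\0\\-2\end{array}\right),
\qquad
\bm{y}=\left(\begin{array}{c}\max(g,h)\\(2-3t)^{+}\\2+h\end{array}\right).
$$
We have $y_{3}-y_{1}=2$ for $t\leq2/3$, and $y_{3}-y_{2}=2$ for $t\geq2/3$.

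With two parameters, the obstruction can be invisible locally. Put
$$
(\ell_{1},\ell_{2},\ell_{3})=(t_{1}-1/2,\ t_{2}-1/2,\ 0),
\qquad
g_{k}=\bigl(\ell_{k}-\min_{j}\ell_{j}-1/4\bigr)^{+},
$$
and take the project of four activities obtained as in Lemma~\ref{L-sched} from
$$
\bm{W}=\left(\begin{array}{ccc}1&g_{2}&g_{3}\\g_{1}&1&g_{3}\\g_{1}&g_{2}&1\end{array}\right).
$$
Near any point some $g_{k}$ vanishes identically, so a constant schedule is optimal there. A continuous optimal schedule on the whole square would give a nowhere vanishing $\bm{u}\geq(g_{1},g_{2},g_{3})^{T}$ with $\min_{k}u_{k}=0$. Its normalization would map the square to the circle $S$. On the boundary, this map would be homotopic to the normalization of $(g_{1},g_{2},g_{3})^{T}$, which winds once. Hence no such schedule exists.

\end{document}
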